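\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Rem}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}
\title[Inner balls and the Hessian of the minimum time function]{Inner ball property and the Cantor part of the Hessian of the minimum time function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be the minimum time function of a Lipschitz differential inclusion in $\R^n$ with compact convex values and a closed target. Suppose that the velocity sets have the inner ball property, that the Hamiltonian $H$ is semiconvex in $x$, and that $\nabla_pH$ exists for $p\ne0$ and is Lipschitz in $x$. Cannarsa and Nguyen proved that $T$ is then locally semiconcave wherever it is locally Lipschitz outside the target. We ask whether the same hypotheses exclude a Cantor part in the Hessian of $T$ on that set. We prove that they do for $n=2$, and that they do not for any $n\ge3$. In the counterexample $H$ is of class $C^{1,\alpha}$, with any prescribed $\alpha<1$, and $H^2$ is uniformly convex in $p$. Thus uniform convexity of a Hamiltonian does not suffice for the $SBV$ regularity of gradients of viscosity solutions. The range of exponents is sharp, since there is no such example with $\alpha=1$.
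\end{abstract}
\maketitle

\section{Introduction}
We consider the problem of reaching a nonempty closed set $\cS\subset\R^n$ as fast as possible along the trajectories of
\begin{equation}\label{System}
\dot x(s)\in F(x(s))\quad\text{for a.e. } s\ge0,
\end{equation}
where $F$ is a Lipschitz multifunction with compact convex values. The minimum time function and the Hamiltonian are
\[
T(x_0)=\inf\{s\ge 0\mid x(\cdot)\text{ solves \eqref{System}},\ x(0)=x_0,\ x(s)\in\cS\},
\]
\[
H(x,p)=\max_{v\in F(x)}\langle v,p\rangle .
\]

Cannarsa and Nguyen \cite{CN} studied $T$ under two hypotheses introduced in \cite{CW}: $H$ is semiconvex in $x$, and $\nabla_pH$ exists and is Lipschitz in $x$. They showed that, where $T$ is continuous, its hypograph satisfies an exterior sphere condition if \emph{either} the target \emph{or} the velocity sets $F(x)$ have the inner ball property. The second alternative extends the work of Cannarsa and Frankowska \cite{CF} on smooth control systems. In both cases $T$ is locally semiconcave on the open set $\Omega\subset\R^n\setminus\cS$ where it is locally Lipschitz, and $\Omega$ contains almost every point of any open set outside $\cS$ on which $T$ is finite and continuous. In particular $\nabla T\in BV_\loc(\Omega)$.

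The inner ball property of the target does not prevent the measure $D^2T$ from having a Cantor part. For instance, let $F\equiv\{(-1,0)\}$ and $\cS=\{x_1\le\varphi(x_2)\}$, where $\varphi'$ is the Cantor function. Then $T(x)=x_1-\varphi(x_2)$ outside $\cS$. The inner ball property of the velocity sets, on the other hand, acts at every instant, and it amounts to uniform convexity of $H(x,\cdot)$ in the directions orthogonal to $p$. This suggests the following question.

\begin{quote}
\emph{Under the hypotheses of \cite{CN}, does the inner ball property of $F(x)$ imply that $\nabla T\in SBV_\loc(\Omega)$, that is, that $D^2T$ has no Cantor part?}
\end{quote}

The theory of smooth Hamilton--Jacobi equations points to a positive answer. For uniformly convex Hamiltonians, the $SBV$ regularity of the gradient of viscosity solutions was proved by Ambrosio and De Lellis \cite{ADL} for two independent variables (see also Robyr \cite{R}). It was extended to all dimensions by Bianchini, De Lellis and Robyr \cite{BDR} for $H=H(p)$ of class $C^2$, and by Bianchini and Tonon \cite{BT} for $H=H(t,x,p)$ of class $C^3$. For smooth Hamiltonians whose convexity degenerates, weaker conclusions are obtained in \cite{BT2}, and even $BV$ regularity may fail \cite{BDN}. None of these results covers the setting of \cite{CN}, where $H$ need not be differentiable in $x$ and $\nabla_pH$ is only continuous in $p$. For that setting, sensitivity relations and local smoothness results are given in \cite{CMN,CSc}. The $SBV$ theorems of \cite{CMN,CNN} concern $T$ itself near its non-Lipschitz points, not $\nabla T$.

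The purpose of this paper is to show that the answer depends on the dimension. For $n\ge3$ it is negative (Theorem~\ref{Counter}). In our example $F$ is an arbitrarily small $C^2$ deformation of a fixed symmetric convex body, so $T$ is a Lipschitz distance function. The Hamiltonian is $C^2$ in $x$ and $C^{1,\alpha}$ in $(x,p)$ for $p\neq0$, with $\alpha<1$ as close to $1$ as we wish. It follows that the $SBV$ theorem fails for uniformly convex Hamiltonians $H(x,p)$ of class $C^{1,\alpha}$, even for semiconcave solutions (Corollary~\ref{HJ}). We know of no earlier example of this kind. For $n=2$ the answer is positive, with no additional assumption (Theorem~\ref{Plane}). Finally, to show that the counterexample is as regular as possible in the H\"older scale, we check that in every dimension the Cantor part vanishes when $H$ is $C^{1,1}$ (Proposition~\ref{Smooth}).

The idea of the counterexample is the following. The inner ball property confines the singular part of $D^2T$ to points where optimal trajectories start and cannot be prolonged backwards. Each trajectory has at most one such point, and the known proofs turn this fact into a measure estimate. We build a planar metric with a foliation by minimizing curves, and a set $E$ of positive area which meets each leaf at most once. The product of a leaf with a line is a Euclidean plane. In each of these planes we place a target whose distance function develops a Cantor part exactly where the leaf crosses $E$. We make these targets depend so weakly on the leaf that it never pays to change leaf. Sets like $E$ are familiar from Katok's example of a foliation which is not absolutely continuous \cite{M}, and from optimal transport \cite{AKP}. What is needed here is to produce one with a system that satisfies the hypotheses of \cite{CN}.

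Section~\ref{notation} collects facts on $BV$ and semiconcave functions. In Section~\ref{Pre} we state the hypotheses and derive the properties of optimal trajectories that we need. The results are stated and proved in Section~\ref{main}.

\section{Notation and preliminary results}\label{notation}
We write $|A|$ for the Lebesgue measure of $A$, and $\cH^k$ for Hausdorff measure. The letter $C$ denotes constants which may change from line to line.

The derivative of $u\in BV_\loc$ splits as $Du=D^au+D^ju+D^cu$ into its absolutely continuous, jump and Cantor parts. We set $D^su=D^ju+D^cu$, and write $u\in SBV_\loc$ if $D^cu=0$. We use the following facts from \cite{AFP} (Theorems 3.16, 3.96, 3.108 and Propositions 3.92, 4.2).
\begin{enumerate}
\item[(BV1)] $|D^cu|$ vanishes on Borel sets which are $\sigma$-finite for $\cH^{n-1}$, and $u\in SBV_\loc$ if and only if $D^su$ is concentrated on such a set.
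\item[(BV2)] If $\Phi$ is Lipschitz, then $|D(\Phi\circ u)|\le C|Du|$. The classes $BV_\loc$ and $SBV_\loc$ are preserved by such compositions and by bi-Lipschitz changes of variables.
\item[(BV3)] If $A\subset\R^{n-1}$ is open, $J$ is an open interval and $u\in BV(A\times J)$, then
$|D^c_nu|(A\times J)=\int_A|D^cu(z,\cdot)|(J)\,dz$.
\item[(BV4)] $|D^cu|$ vanishes on the set where the approximate limit of $u$ exists and belongs to a given $\cH^1$-null Borel set.
\end{enumerate}

Let $u$ be locally semiconcave on an open set $\Omega\subset\R^n$; that is, locally, $u-C|\cdot|^2$ is concave for some $C$. We recall some standard properties from \cite{CS}. The superdifferential $D^+u$ has nonempty values, is locally bounded and has closed graph. Locally,
\begin{equation}\label{upper}
u(y)\le u(x)+\langle \xi,y-x\rangle+C|y-x|^2\qquad\forall \xi\in D^+u(x).
\end{equation}
Moreover $\nabla u\in BV_\loc(\Omega)$, and the set $\Sigma(u)$ where $u$ is not differentiable is countably $\cH^{n-1}$-rectifiable. By (BV1),
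\begin{equation}\label{Sigma}
|D^c\nabla u|(\Sigma(u))=0.
\end{equation}

Let $\cR(u)$ be the set of points at which $u$ is locally touched from below by a paraboloid. These are the regular points of \cite{CCHW}, and they form an $F_\sigma$ set. If $x\in\cR(u)$, then $u$ is differentiable at $x$ and
\begin{equation}\label{calm}
|\xi-\nabla u(x)|\le C_x|y-x|\qquad\text{for $y$ near $x$ and } \xi\in D^+u(y).
\end{equation}
Indeed, $u$ differs from its tangent plane at $x$ by $O(|\cdot-x|^2)$. Hence \eqref{upper}, used at $y$, gives $\langle\nabla u(x)-\xi,e\rangle\le C_x|y-x|^2$ whenever $|e|=|y-x|$.

For $A\subset\Omega$ we set $\Gamma_A=\{(x,p)\mid x\in A,\ -p\in D^+u(x)\}$. The next lemma belongs to the theory of monotone maps \cite{AA}; we include a short proof.

\begin{Lemma}\label{Minty}
The set $\Gamma_\Omega$ is $\sigma$-finite for $\cH^n$. If $A\subset\Omega$ is compact and $\cH^n(\Gamma_A)=0$, then $|D^2u|(A)=0$.
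\end{Lemma}
\begin{proof}
We may assume that $\Omega$ is a ball on which $\phi=\frac\kappa2|x|^2-u$ satisfies $D^2\phi\ge I$. Since $\partial\phi$ is monotone, the map $(x,p)\mapsto(\kappa+1)x+p$ is injective on $\Gamma_\Omega$ with Lipschitz inverse. This proves the first claim.

The mollifications $\phi_\epsilon$ have injective gradients and satisfy $\Delta\phi_\epsilon\le n\det D^2\phi_\epsilon$. If $U\Subset\Omega$ is open, $\nabla\phi_\epsilon(U)$ eventually lies in any neighborhood of the compact set $\partial\phi(\overline U)$. Hence $\Delta\phi(U)\le n|\partial\phi(\overline U)|$. Shrinking $U$ to $A$ gives $\Delta\phi(A)\le n|\partial\phi(A)|=0$, because $\partial\phi(A)$ is a linear image of $\Gamma_A$. Finally, $\Delta\phi$ dominates both $|D^2\phi|$ and Lebesgue measure.
\end{proof}

\section{Hypotheses and some consequences}\label{Pre}
The following assumptions are those of \cite[Section 4.2]{CN}.

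\smallskip\noindent{\bf Hypothesis (F).} The values of $F$ are nonempty, compact and convex, and $F$ is $K$-Lipschitz for the Hausdorff distance.

\smallskip\noindent{\bf Hypotheses (H).}
\begin{enumerate}
\item[(H1)] For some $c_0\ge0$ and all $p$, the function $x\mapsto H(x,p)+c_0|p||x|^2$ is convex.
\item[(H2)] For some $K_1\ge 0$ and all $p\ne0$, $\nabla_pH(\cdot,p)$ exists and is $K_1$-Lipschitz.
\end{enumerate}

\noindent{\bf Hypothesis (B)} (inner ball property). For some $R>0$ and all $x$, each boundary point of $F(x)$ belongs to a closed ball of radius $R$ contained in $F(x)$.

\smallskip
All three are assumed in this section. From now on, $\Omega$ is the set of points of $\R^n\setminus\cS$ near which $T$ is finite and Lipschitz. By \cite[Corollary 4.11]{CN}, $T$ is locally semiconcave in $\Omega$; see also Remark~\ref{again}. We write $\Sigma=\Sigma(T)$ and $\cR=\cR(T)$. By (F), an optimal trajectory starts from each point of $\Omega$, and $T(x(s))=T(x(0))-s$ along it.

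Let $\partial_xH$ denote the Clarke subdifferential in $x$. Hypotheses (F) and (H1) give, for $\xi\in\partial_xH(x,p)$ and $z\in\R^n$,
\begin{equation}\label{sub}
|\xi|\le K|p|,\qquad H(x+z,p)-H(x,p)\ge\langle\xi,z\rangle-c_0|p||z|^2 .
\end{equation}
We shall consider solutions of
\begin{equation}\label{Ham}
\dot x=\nabla_pH(x,p),\qquad -\dot p\in\partial_xH(x,p)
\end{equation}
with $p(\cdot)$ nowhere zero. The first lemma is a version with two free endpoints of the construction in \cite[Theorem 4.7]{CN}.

\begin{Lemma}\label{Join}
Let $(x,p)$ solve \eqref{Ham} on $[s_1,s_2]$, where $s_1<s_2$. There is $\Lambda>0$ such that, whenever
\begin{equation}\label{joincond}
\langle p(s_2),z_2\rangle-\langle p(s_1),z_1\rangle\le-\Lambda(|z_1|^2+|z_2|^2),
\end{equation}
some trajectory of \eqref{System} joins $x(s_1)+z_1$ to $x(s_2)+z_2$ in time $s_2-s_1$. The constant $\Lambda$ depends only on $K,K_1,c_0,R$, $s_2-s_1$ and $|p(s_1)|$.
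\end{Lemma}
\begin{proof}
Set $C_0=c_0+(1+K_1^2)/R$. We claim that, for $p\neq0$ and $\xi\in\partial_xH(x,p)$,
\begin{equation}\label{graphball}
\langle p,w\rangle-\langle\xi,z\rangle\le-C_0|p|(|z|^2+|w|^2)\ \Longrightarrow\ \nabla_pH(x,p)+w\in F(x+z).
\end{equation}
We may take $|p|=1$. The vector $v=\nabla_pH(x+z,p)$ maximizes $\langle p,\cdot\rangle$ on $F(x+z)$, so $\overline B(v-Rp,R)\subset F(x+z)$ by (B). With $e=\nabla_pH(x,p)+w-v$, it is therefore enough that $\langle p,e\rangle+|e|^2/(2R)\le0$. By \eqref{sub} and (H2),
\[
\langle p,e\rangle\le\langle p,w\rangle-\langle\xi,z\rangle+c_0|z|^2,\qquad |e|^2\le2K_1^2|z|^2+2|w|^2,
\]
and \eqref{graphball} follows.

Let $\ell$ and $\mu$ be the affine functions of $s$ with $\ell(s_i)=z_i$ and $\mu(s_i)=\langle p(s_i),z_i\rangle$, and put
\[
z(s)=\ell(s)+\big(\mu(s)-\langle p(s),\ell(s)\rangle\big)\frac{p(s)}{|p(s)|^2}.
\]
Then $z(s_i)=z_i$ and $\langle p,z\rangle=\mu$. Since $|\dot p|\le K|p|$, we have $|z|+|\dot z|\le C(|z_1|+|z_2|)$. If $\Lambda$ is large, \eqref{joincond} gives
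\[
\langle p,\dot z\rangle+\langle\dot p,z\rangle=\dot\mu\le-C_0|p|(|z|^2+|\dot z|^2)\quad\text{a.e.}
\]
By \eqref{graphball} with $\xi=-\dot p$, the arc $x+z$ is a trajectory.
\end{proof}

Dual arc inclusions like the one below are known \cite{CMN,CSc}. We give a proof because we also need the quadratic lower bound at interior points.

\begin{Proposition}\label{Dual}
Let $x(\cdot)$ be an optimal trajectory with $x([0,s_0])\subset\Omega$, $s_0>0$. There is a Lipschitz arc $p(\cdot)$ such that $(x,p)$ solves \eqref{Ham}, $H(x,p)\equiv1$, $-p(0)\in D^+T(x(0))$, and
\[
x(s)\in\cR,\qquad\nabla T(x(s))=-p(s)\qquad\text{for } 0<s<s_0 .
\]
\end{Proposition}
\begin{proof}
By optimality, the points $x(s_0+h)$ with small $h>0$ cannot be reached from $x(0)$ at time $s_0$. So $x(s_0)$ lies on the boundary of the set attainable at that time. By Clarke's theorem on boundary trajectories \cite[Theorem 3.5.4]{C}, there is a nonzero arc $p$ with $(-\dot p,\dot x)\in\partial H(x,p)$ a.e. It is Lipschitz and never vanishes, since $|\dot p|\le K|p|$. Under (H1) one has $\partial H\subset\partial_xH\times\partial_pH$ \cite[Corollary 3.2]{CN}, so \eqref{Ham} holds.

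The function $\lambda=H(x,p)=\langle p,\dot x\rangle$ is Lipschitz, and hence
\begin{equation}\label{expand}
\langle p(s),x(s+h)-x(s)\rangle=\lambda(s)h+O(h^2).
\end{equation}
By Lemma~\ref{Join} and dynamic programming, \eqref{joincond} implies
\begin{equation}\label{compare}
T(x(s_1)+z_1)-T(x(s_1))\le T(x(s_2)+z_2)-T(x(s_2)).
\end{equation}
Take first $s_1=0$, $z_1=0$ and $s_2=s\in(0,s_0)$. We find that $T\ge T(x(s))$ on a ball which has outer normal $p(s)$ at $x(s)$. For $h>0$, the distance from $x(s+h)$ to this ball is $h\lambda(s)^+/|p(s)|+O(h^2)$, whereas $T(x(s+h))=T(x(s))-h$. If $L$ is a local Lipschitz constant of $T$, it follows that
\begin{equation}\label{positive}
\lambda(s)\ge|p(s)|/L>0.
\end{equation}

Now let $s\in[0,s_0)$ and $s'\in(0,s_0)$ be distinct. For small $z$ set
\[
h_\pm=\frac{\langle p(s),z\rangle}{\lambda(s')}\pm C|z|^2,\qquad z_\pm=x(s'+h_\pm)-x(s').
\]
Let $C$ be large and then $z$ small. By \eqref{expand}, condition \eqref{joincond} holds for $(s_1,z_1,s_2,z_2)=(s,z,s',z_-)$ if $s<s'$, and for $(s',z_+,s,z)$ if $s>s'$. Thus \eqref{compare} gives
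\begin{equation}\label{twosided}
T(x(s)+z)-T(x(s))\ \begin{cases}\le-h_-&\text{if } s<s',\\ \ge-h_+&\text{if } s>s'.\end{cases}
\end{equation}
For $0<s<s_0$ both bounds are available, so $x(s)\in\cR$ and $\nabla T(x(s))=-p(s)/\lambda(s')$ for all $s'\ne s$. Hence $\lambda$ is constant, and we normalize $p$ so that $\lambda\equiv1$. The upper bound at $s=0$ gives $-p(0)\in D^+T(x(0))$.
\end{proof}

\begin{Rem}\label{again}\rm
Take $|p(0)|=1$, $s=0$ and $s'=s_0/2$ in \eqref{twosided}. By \eqref{positive}, all constants can be chosen locally uniformly with respect to $x(0)$. So the proof also recovers the local semiconcavity of $T$ in $\Omega$.
\end{Rem}

\section{Main results}\label{main}
\subsection{Part I: dimension three and higher}
Let $m>2$, and let $\|\cdot\|_m$ be the $\ell^m$ norm of $\R^2$. We set $\alpha=1/(m-1)$ and $m'=1+\alpha$, which is the exponent conjugate to $m$. Given a positive function $c$ on $\R^2$, consider
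\begin{equation}\label{Fex}
F(x)=\{v\mid N(x,v)\le1\},\qquad N(x,v)=\frac{\|(v_1,v_2)\|_m^2}{c(x_1,x_2)^2}+v_3^2+\dots+v_n^2 .
\end{equation}

\begin{Theorem}\label{Counter}
Let $n\ge3$, $m>2$ and $0<\varepsilon\le1/2$. There exist $c\in C^2(\R^2)$ with $\|c-1\|_{C^2}\le\varepsilon$, and a nonempty compact target $\cS\subset\R^n$, with the following properties.
\begin{enumerate}
\item[(i)] The multifunction \eqref{Fex} satisfies (F), (H) and (B). Its Hamiltonian is $C^2$ in $x$ and $C^{1,\alpha}_\loc$ on $\{p\ne0\}$. The function $T$ is Lipschitz on $\R^n$, so that $\Omega=\R^n\setminus\cS$.
\item[(ii)] $\nabla T\notin SBV_\loc(\Omega)$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{HJ}
Let $n\ge3$ and $0<\alpha<1$. There exist a Hamiltonian $\widetilde H\in C^{1,\alpha}_\loc(\R^n\times\R^n)$, of class $C^2$ in $x$ and uniformly convex in $p$, an open set $\Omega\subset\R^n$, and a locally semiconcave viscosity solution of
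\[
\partial_tu+\widetilde H(x,\nabla_x u)=0\quad\text{in }\R\times\Omega
\]
such that $\nabla_x u(t,\cdot)\notin SBV_\loc(\Omega)$ for every $t$.
\end{Corollary}

The proof rests on three lemmas. The first one constructs the planar foliation. We write $z=(s,y)$ for points of $\R^2$, and fix a compact nowhere dense set $\cK\subset[0,1]$ of positive measure which contains $0$ and $1$.

\begin{Lemma}\label{Foliation}
There exist $w\in C^2(\R^2)$ with $\partial_sw\ge1/2$, and a compact set $E\subset\R^2$ with $|E|>0$ and $w(E)\subset\cK$, such that:
\begin{enumerate}
\item[(a)] $c:=1/\|\nabla w\|_{m'}$ is of class $C^2$ and $\|c-1\|_{C^2}\le\varepsilon$;
\item[(b)] the bounded continuous vector field
\[
V=c^{m'}\big((\partial_sw)^\alpha,\ \operatorname{sgn}(\partial_yw)|\partial_yw|^\alpha\big)
\]
has unique integral curves, and so generates a continuous flow $\phi_t$;
\item[(c)] each orbit of $V$ meets $E$ at most once.
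\end{enumerate}
\end{Lemma}
\begin{proof}
Let $I_k=(s_k^-,s_k^+)$, $k\ge1$, be the components of $[0,1]\setminus\cK$, and let $\epsilon_k=2^{-k-3}$. Define
\[
a_k(s)=A_k\exp\Big(\frac{-1}{(s-s_k^-)(s_k^+-s)}\Big)\quad\text{in } I_k,\qquad a_k=0\quad\text{elsewhere},
\]
with $A_k$ so large that
\begin{equation}\label{large}
\sin\epsilon_k\int_{I_k}a_k\,ds>2\pi .
\end{equation}
All positive powers of $a_k$ are smooth. The function $W(\eta)=\int_0^\eta|\sin\theta|^{m-2}\sin\theta\,d\theta$ is periodic and of class $C^2$. For $\delta_k\in(0,1/3)$ to be chosen, put
\[
w_k(s,y)=\delta_k^m\,a_k(s)^{m-1}\,W(y/\delta_k),\qquad w(s,y)=s+\sum_kw_k(s,y).
\]
We have $|\partial_yw_k|^{m'}=\delta_k^ma_k^m|\sin(y/\delta_k)|^m$. Since $m>2$, the three functions
\begin{equation}\label{three}
w_k,\qquad\partial_sw_k,\qquad|\partial_yw_k|^{m'}
\end{equation}
are of class $C^2$, with $C^2$ norms $O(\delta_k^{m-2})$ as $\delta_k\to0$ for fixed $k$. For small $\delta_k$ we also set
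\[
b_k(s,y)=\delta_k\,a_k(s)\sin(y/\delta_k)\,(1+\partial_sw_k)^{-\alpha}.
\]
This is a Lipschitz function, and $\sup|b_k|=O(\delta_k)$.

Fix $\kappa\in(0,1/2)$. We choose the $\delta_k$ one after the other, so small that the functions \eqref{three} have $C^2$ norm at most $\kappa2^{-k}$ and
\begin{equation}\label{small}
\sup|b_k|\le2^{-k}e^{-L_{k-1}},\qquad \delta_{k}\le\frac{\epsilon_{k-1}\delta_{k-1}}{2\pi}\quad(\text{the latter for } k\ge2).
\end{equation}
Here $L_0=0$, and $L_k\ge L_{k-1}$ is a Lipschitz constant of $b_1+\dots+b_k$.

\emph{Proof of (a).} We have $w\in C^2$ and $1/2\le\partial_sw\le2$. The strips $I_k\times\R$ are disjoint, so
\[
c=\Big(\big(1+\textstyle\sum_k\partial_sw_k\big)^{m'}+\sum_k|\partial_yw_k|^{m'}\Big)^{-1/m'}.
\]
Both series have $C^2$ norm at most $\kappa$. This gives (a) if $\kappa$ is small.

\emph{Proof of (b).} The field $V$ is a positive multiple of $(1,b)$, where $b=\sum_k b_k$, and $\langle\nabla w,V\rangle=1$. Its integral curves are therefore the graphs of the solutions of
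\begin{equation}\label{ode}
y'=b(s,y),
\end{equation}
parameterized by $w$ up to a constant. By \eqref{small}, $b$ differs by at most $2^{-k}e^{-L_k}$ from an $L_k$-Lipschitz function, and $b=0$ for $s\notin[0,1]$. By Gronwall's lemma, two solutions which agree at one point differ by at most $2^{1-k}$. Since $k$ is arbitrary, they coincide.

\emph{Proof of (c).} Let $E=\cK\times G$, where
\[
G=\{y\in[0,1]\mid\operatorname{dist}(y,\pi\delta_k\Z)\ge2\epsilon_k\delta_k\ \text{ for all } k\}.
\]
The $k$th condition removes a set of measure at most $4\epsilon_k\delta_k\big(\frac1{\pi\delta_k}+2\big)\le4\epsilon_k$. Hence $|G|\ge1/2$ and $|E|>0$. Also $w(s,y)=s\in\cK$ on $E$.

Suppose that a solution of \eqref{ode} satisfies $y(s'),y(s'')\in G$ for some $s'<s''$ in $\cK$. Let $k$ be the least index with $I_k\subset(s',s'')$. On any $I_j$ the constants in $\pi\delta_j\Z$ are solutions. So, on $I_j$, $y$ is monotone and stays between two consecutive points of $\pi\delta_j\Z$. On $\cK$ we have $y'=0$. Therefore, by \eqref{small},
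\[
|y(s_k^-)-y(s')|+|y(s_k^+)-y(s'')|\le\pi\sum_{j>k}\delta_j\le\epsilon_k\delta_k .
\]
It follows that $\eta=y/\delta_k$ is at distance at least $\epsilon_k$ from $\pi\Z$ at both ends of $I_k$. By monotonicity the same holds throughout $I_k$, so $|\eta'|\ge\frac12a_k\sin\epsilon_k$ there. By \eqref{large}, $\eta$ varies by more than $\pi$ on $I_k$, which is impossible.
\end{proof}

Let $d(z,z')$ be the least value of $\int\|\dot\zeta\|_m/c(\zeta)$ over Lipschitz curves $\zeta$ joining $z'$ to $z$. If $\|v\|_m\le c$, H\"older's inequality gives $\langle\nabla w,v\rangle\le1$, with equality exactly for $v=V$. Thus the continuous function
\[
e(z,z')=d(z,z')-w(z)+w(z')
\]
is nonnegative. If $e(z,z')=0$, a shortest curve from $z'$ to $z$ with unit speed is an integral curve of $V$.

By Lemma~\ref{Foliation}, the map $(z,t)\mapsto\phi_{-t}(z)$ is a homeomorphism of $E\times[0,4]$ onto a compact set $Z$. We may therefore define a continuous function
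\[
\sigma:Z\to\cK,\qquad\sigma(\phi_{-t}(z))=w(z)\qquad(z\in E,\ 0\le t\le4).
\]
It records the level of $w$ at which an orbit crosses $E$. For $z\in E$ and $z'\in Z$, the equality $e(z,z')=0$ implies $\sigma(z)=\sigma(z')$. By compactness, for each $\rho>0$ there is $\omega(\rho)\in(0,1]$ such that
\begin{equation}\label{omega}
z\in E,\ z'\in Z,\ |\sigma(z)-\sigma(z')|\ge\rho\quad\Longrightarrow\quad e(z,z')\ge\omega(\rho).
\end{equation}

The second lemma provides the profiles of the target. Let $I=[-\frac12,\frac12]$ and $g(\lambda)=\sqrt{1-\lambda^2}$.

\begin{Lemma}\label{Profiles}
There is a continuous function $(s,\lambda)\mapsto\Psi_s(\lambda)$ on $\cK\times I$ such that:
\begin{enumerate}
\item[(a)] $|\Psi_{\sigma(z)}-\Psi_{\sigma(z')}|\le\frac12e(z,z')$ on $I$, for all $z\in E$ and $z'\in Z$;
\item[(b)] for each $s\in\cK$, the function
\[
u_s(r)=\min_{\lambda\in I}\big\{\lambda r+g(\lambda)s+\Psi_s(\lambda)\big\},\qquad|r|\le2,
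\]
takes values in $[1,4]$ and is of class $C^1$. Its derivative decreases from $\frac12$ to $-\frac12$, and $u_s''=0$ a.e.
\end{enumerate}
\end{Lemma}
\begin{proof}
Since $\cK$ is nowhere dense, it splits into finitely many disjoint compact sets of diameter less than $2^{-k}$. So there are locally constant functions $\tau_k$ on $\cK$ with
\[
s+2^{-k}<\tau_k(s)<s+2^{1-k}\qquad(k\ge1).
\]
Set $\tau_0=2$ and $\theta_k=\tau_{k-1}-\tau_k$. Then $0<\theta_k\le2$ and $\sum_{k\ge1}\theta_k(s)=2-s$. Choose $\rho_k>0$ such that $\theta_k(s)=\theta_k(s')$ whenever $|s-s'|<\rho_k$.

Let $g_k$ be the piecewise affine interpolant of $g$ on a uniform partition of $I$ into at least $k$ intervals, so fine that $0\le g-g_k\le2^{-k-2}\omega(\rho_k)$. We define
\[
\Psi_s=4-2g+\sum_{k\ge1}\theta_k(s)(g-g_k).
\]
The series converges uniformly on $\cK\times I$. In $\Psi_{\sigma(z)}-\Psi_{\sigma(z')}$, the $k$th term vanishes unless $|\sigma(z)-\sigma(z')|\ge\rho_k$. In that case its modulus is at most $2^{-k-1}e(z,z')$, by \eqref{omega}. This proves (a).

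To prove (b), observe that
\[
\Phi:=sg+\Psi_s=4-\sum_{k\ge1}\theta_k(s)g_k .
\]
Hence $2\le\Phi\le4$, which gives $1\le u_s\le4$. The function $\Phi$ is convex, with $|\Phi'|\le2/\sqrt3<2$. The measure $\Phi''$ is purely atomic and its atoms are dense in $I$, so $\Phi$ is strictly convex. Consequently the minimizer $\lambda(r)$ of $\lambda r+\Phi(\lambda)$ is unique, continuous and nonincreasing, and it equals $u_s'(r)$.

We have $\lambda(r)=\frac12$ for $-r\ge\Phi'_-(\frac12)$, and $\lambda(r)=-\frac12$ for $-r\le\Phi'_+(-\frac12)$. Moreover $\lambda(r)$ is constant while $-r$ runs through a jump interval of $\Phi'$. Since $\Phi''$ is purely atomic, the lengths of these intervals add up to $\Phi'_-(\frac12)-\Phi'_+(-\frac12)$. Thus $\lambda'=0$ a.e.
\end{proof}

For $n=3$ we write $x=(z,r)$ and define the compact target
\begin{equation}\label{target}
\cS=\Big\{(z,r)\in Z\times[-4,4]\ \Big|\ \min_{\lambda\in I}\big\{\lambda r+g(\lambda)w(z)+\Psi_{\sigma(z)}(\lambda)\big\}\le0\Big\}.
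\end{equation}

\begin{Lemma}\label{Value}
For the system \eqref{Fex} in $\R^3$ with the target \eqref{target},
\[
T(z,r)=u_{w(z)}(r)\qquad\text{for all } z\in E,\ |r|\le2 .
\]
\end{Lemma}
\begin{proof}
Let $s=w(z)=\sigma(z)$, and let $\lambda$ be the minimizer which defines $u_s(r)$. Since $\|V\|_m=c$, the curve $t\mapsto(\phi_{-g(\lambda)t}(z),r-\lambda t)$ is a trajectory. For $0\le t\le4$ it stays in $Z\times[-4,4]$, and $\sigma=s$ along it. The expression in braces in \eqref{target}, for this $\lambda$, equals $u_s(r)-t$ along the curve. Hence $T(z,r)\le u_s(r)$, and in particular $\cS\ne\emptyset$.

Conversely, let a trajectory join $(z,r)$ to $(z',r')\in\cS$ in time $t$. Choose $\lambda\in I$ such that
\[
\lambda r'+g(\lambda)w(z')+\Psi_{\sigma(z')}(\lambda)\le0.
\]
By the Cauchy--Schwarz inequality, $g(\lambda)\|(v_1,v_2)\|_m/c-\lambda v_3\le1$ for every admissible velocity $v$. Integrating, we obtain
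\begin{align*}
t&\ge g(\lambda)d(z,z')+\lambda(r-r')\\
&\ge\lambda r+g(\lambda)s+\Psi_{\sigma(z')}(\lambda)+g(\lambda)e(z,z')\\
&\ge\lambda r+g(\lambda)s+\Psi_s(\lambda)\ \ge\ u_s(r).
\end{align*}
The third inequality uses Lemma~\ref{Profiles}(a) and $g\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Counter}]
(i) Take $c$ from Lemma~\ref{Foliation}. The Hamiltonian is
\[
H(x,p)=\big(c(x_1,x_2)^2\|(p_1,p_2)\|_{m'}^2+p_3^2+\dots+p_n^2\big)^{1/2}.
\]
The function $\|\cdot\|_{m'}^2$ is of class $C^1$, and its gradient is $\alpha$-H\"older on bounded sets. For $|p|=1$, both $H$ and $\nabla_pH$ depend smoothly on the value $c\in[\frac12,\frac32]$, with derivatives bounded uniformly in $p$. This gives (F), (H) and the stated regularity of $H$.

The function $\|\cdot\|_m^2$ is $2$-homogeneous and $C^2$ off the origin. So $\nabla_vN(x,\cdot)$ is Lipschitz, with a constant $L$ independent of $x$. If $v\in\partial F(x)$ and $\nu=\nabla_vN(x,v)$, then
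\[
N(x,v+\xi)\le1+\langle\nu,\xi\rangle+\tfrac L2|\xi|^2\qquad\forall\xi\in\R^n.
\]
Thus $F(x)$ contains the ball with center $v-\nu/L$ and radius $|\nu|/L$. Since $\langle\nu,v\rangle=2$ and the sets $F(x)$ are uniformly bounded, this radius is bounded below, and (B) holds. Finally, $T$ is Lipschitz because $F(x)\supset\overline B(0,1/2)$.

(ii) Let $n=3$, with $\cS$ given by \eqref{target}. By Lemmas~\ref{Profiles} and~\ref{Value}, $T\ge1$ on $E\times[-2,2]$. So there is a bounded open set $A\supset E$ with $\overline A\times[-2,2]\subset\Omega$, and $\partial_3T\in BV(A\times(-2,2))$ by semiconcavity. For each $z\in E$, the function $\partial_3T(z,\cdot)$ is continuous and monotone, has total variation $1$, and has derivative zero a.e. By (BV3),
\[
|D_3^c\,\partial_3T|(A\times(-2,2))\ge|E|>0 .
\]
For $n>3$ we use the target $\cS\times[-1,1]^{n-3}$. The projection of $F(x)$ onto $\R^3$ equals its section by $\R^3\times\{0\}$. Hence, on $\R^3\times[-1,1]^{n-3}$, the minimum time is the above function of $(x_1,x_2,x_3)$, and (BV3) applies again.
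\end{proof}

\begin{proof}[Proof of Corollary~\ref{HJ}]
Take $m=1+1/\alpha$, $\widetilde H=H^2$ and $u(t,x)=T(x)-t$. The function $\frac12\widetilde H(x,\cdot)$ is the Legendre transform of $\frac12N(x,\cdot)$, whose gradient is Lipschitz uniformly in $x$. Hence it is uniformly convex. Since $H$ is even in $p$, Proposition~\ref{Dual} shows that $u$ solves the equation a.e. For a convex Hamiltonian, a locally semiconcave a.e.\ solution is a viscosity solution \cite[Proposition 5.3.1]{CS}.
\end{proof}

\subsection{Part II: the plane}
The construction above uses two directions transversal to the motion: one for the foliation and one for the Cantor function. We now prove that one direction is not enough.

\begin{Theorem}\label{Plane}
Let $n=2$, assume (F), (H) and (B), and let $\cS$ be nonempty and closed. Then $\nabla T\in SBV_\loc(\Omega)$.
\end{Theorem}

As in \cite{ADL,BDR}, we look for an almost monotone quantity which jumps whenever a Cantor part is present. Those papers use the Lebesgue measure of a set of initial points of characteristics, and estimate it by means of the second derivatives of $H$. We use instead the absolutely continuous part of the curvature of the level curves of $T$. Balances for the nonatomic part of a derivative between two characteristics appear in \cite{BC}, for smooth systems of conservation laws.

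We first introduce coordinates. Fix $\bar x\in\Omega\setminus\Sigma$. By Proposition~\ref{Dual}, $H(x,-\nabla T(x))=1$ on $\Omega\setminus\Sigma$. After a rotation we may thus assume that $-\nabla T(\bar x)=(0,\mu)$ with $\mu>0$. For $x$ near $\bar x$ and $-p\in D^+T(x)$ we then have
\[
\mu/2\le p_2\le2\mu,\qquad|p_1|\le p_2 .
\]
So $x\mapsto(T(x),x_1)$ is a bi-Lipschitz map of a small neighborhood of $\bar x$ onto an open rectangle centered at $(\bar t,\bar y)=(T(\bar x),\bar x_1)$. We write its inverse as $P(t,y)=(y,f(t,y))$. If $-p\in D^+T(P(t,y))$, then \eqref{upper} yields
\[
f(t,y')-f(t,y)\le-\frac{p_1}{p_2}(y'-y)+C|y'-y|^2 .
\]
Hence $f(t,\cdot)$ is semiconcave, uniformly in $t$. Let $q^t=q(t,\cdot)$ be its right derivative. The identity
\begin{equation}\label{slope}
q^t(y)=-p_1/p_2\qquad\text{for all } -p\in D^+T(P(t,y))
\end{equation}
holds wherever $f(t,\cdot)$ is differentiable. This is the case for all but countably many $y$, and whenever $P(t,y)\notin\Sigma$. We have $|q^t|\le1$ and $Dq^t\le C\,dy$, so the total variation of $q^t$ is bounded uniformly in $t$. Finally, put
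\[
h(x,q)=H(x,(-q,1)).
\]

We call a Lipschitz function $\gamma$ on $[t,t']$, with graph in the rectangle, a \emph{characteristic} if $s\mapsto P(t'-s,\gamma(t'-s))$ solves \eqref{System}. Characteristics correspond exactly to arcs of optimal trajectories. They are equi-Lipschitz and, by (F), stable under uniform limits inside the rectangle. The minimum of two characteristics is again one, because two Lipschitz curves have the same derivative a.e.\ on the set where they agree.

For $t_0<\bar t<t_1$ close enough to $\bar t$, there are characteristics $\gamma_\pm$ on $[t_0,t_1]$ with $\gamma_-<\bar y<\gamma_+$. We fix them and set $J_t=(\gamma_-(t),\gamma_+(t))$. In the next two lemmas, $t_0\le t<t'\le t_1$, and $C$ does not depend on $t$ and $t'$.

\begin{Lemma}\label{Transport}
There are a nondecreasing map $X:J_{t'}\to\overline{J_t}$ and a function $\beta$ on $J_{t'}$, of total variation at most $C(t'-t)$, such that $P(t,X(y))\in\cR$ for all $y\in J_{t'}$ and
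\[
q^{t'}(y)=q^t(X(y))+\beta(y)\qquad\text{for all but countably many } y\in J_{t'} .
\]
\end{Lemma}
\begin{proof}
For $y\in J_{t'}$, consider the characteristics on $[t,t']$ with $\gamma(t')=y$ and $\gamma_-\le\gamma\le\gamma_+$. One of them is obtained by following an optimal trajectory until it meets $\gamma_-$ or $\gamma_+$, and then following that curve. The family is compact and stable under minima, so it has a least element $\gamma_y$. If $y<y'$, then $\min\{\gamma_y,\gamma_{y'}\}$ belongs to the family of $y$, whence $\gamma_y\le\gamma_{y'}$. We set $X(y)=\gamma_y(t)$.

Prolong the optimal trajectory given by $\gamma_y$ slightly beyond the level $t$, and apply Proposition~\ref{Dual}. We get $P(t,X(y))\in\cR$. Regard the dual arc $p$ as a function of the level $\tau=t'-s$, and set $q_y(\tau)=-p_1(\tau)/p_2(\tau)$. By \eqref{slope},
\[
q_y(\tau)=q^\tau(\gamma_y(\tau))\qquad\text{for } t\le\tau<t',
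\]
and $q_y(t')=q^{t'}(y)$ for all but countably many $y$. It remains to estimate the variation of $\beta(y):=q_y(t')-q_y(t)$.

We have $dp/d\tau\in\partial_xH(x,p)=p_2\,\partial_xh(x,q_y)$. So the Lipschitz function $q_y$ satisfies, for a.e.\ $\tau$,
\begin{equation}\label{qdot}
\dot q_y=-\langle\zeta,(1,q_y)\rangle\qquad\text{for some }\zeta\in\partial_xh\big(P(\tau,\gamma_y(\tau)),q_y\big).
\end{equation}
In particular $|\zeta|\le C$ and $|\dot q_y|\le C$.

Let $y_1<\dots<y_k$ be points of $J_{t'}$. We write $\gamma_i,q_i,\zeta_i$ for the corresponding objects at level $\tau$, and $P_i=P(\tau,\gamma_i)$. Let $r_i=\gamma_{i+1}-\gamma_i\ge0$, and let $v_i$ be the variation of $q^\tau$ on $[\gamma_i,\gamma_{i+1}]$. We claim that, for a.e.\ $\tau\in(t,t')$,
\begin{equation}\label{onesided}
\dot q_{i+1}-\dot q_i\le C(r_i+v_i).
\end{equation}
On the set of levels where $r_i=0$ we have $q_i=q_{i+1}$, so the left side vanishes a.e.\ there. If $r_i>0$, then $P_{i+1}-P_i=r_i(1,\bar q)$, where $\bar q$ is the mean of $q^\tau$ on $[\gamma_i,\gamma_{i+1}]$. The numbers $\bar q,q_i,q_{i+1}$ differ from each other by at most $v_i$. By (H2), the function $\chi(q)=h(P_{i+1},q)-h(P_i,q)$ is Lipschitz with constant $Cr_i$. Using \eqref{sub} at $P_i$ and at $P_{i+1}$, we get
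\[
\langle\zeta_i-\zeta_{i+1},P_{i+1}-P_i\rangle\le\chi(q_i)-\chi(q_{i+1})+Cr_i^2\le Cr_i(v_i+r_i).
\]
Hence $\langle\zeta_i-\zeta_{i+1},(1,\bar q)\rangle\le C(r_i+v_i)$. By \eqref{qdot}, the left side differs from $\dot q_{i+1}-\dot q_i$ by at most $Cv_i$. This proves \eqref{onesided}.

Since $\sum_i(r_i+v_i)\le C$, we deduce that
\[
\sum_i|\dot q_{i+1}-\dot q_i|=2\sum_i(\dot q_{i+1}-\dot q_i)^+-(\dot q_k-\dot q_1)\le C .
\]
Integration over $[t,t']$ gives $\sum_i|\beta(y_{i+1})-\beta(y_i)|\le C(t'-t)$.
\end{proof}

\begin{Lemma}\label{Decay}
We have
\[
|D^aq^{t'}|(J_{t'})+|D^cq^{t'}|(J_{t'})\le|D^aq^t|(J_t)+C(t'-t).
\]
\end{Lemma}
\begin{proof}
Write $q^t(\eta)=\psi(\eta)-\nu((-\infty,\eta])$, where $\psi$ is absolutely continuous and $\nu=-D^sq^t\ge0$. Let $X,\beta$ be as in Lemma~\ref{Transport}, and let $Y=X(J_{t'})$. This is a Borel set, since $X$ is monotone.

If $\eta\in Y$, then $P(t,\eta)\in\cR$. By \eqref{calm}, \eqref{slope} and right continuity, $q^t(\eta')-q^t(\eta)=O(|\eta'-\eta|)$. Since $\nu\le C\,dy-Dq^t$, the measure $\nu$ has finite upper density at $\eta$. A singular measure has infinite density almost everywhere with respect to itself, so $\nu(Y)=0$.

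Let $y_j$ be the discontinuity points of $X$. The sets $A_j=[X(y_j-),X(y_j+)]\setminus Y$ are disjoint and, together with $Y$, they cover the convex hull of $Y$. Therefore
\[
\nu((-\infty,X(y)])=\text{const}+\sum_j\nu\big(A_j\cap(-\infty,X(y)]\big).
\]
The $j$th term equals $0$ for $y<y_j$ and $\nu(A_j)$ for $y>y_j$. So this function of $y$ has a purely atomic derivative. It follows that $Dq^{t'}$ and $D(\psi\circ X+\beta)$ have the same nonatomic part on $J_{t'}$. Since $X$ is monotone, the variation of $\psi\circ X$ is at most that of $\psi$ on $\overline{J_t}$, which is $|D^aq^t|(J_t)$. The bound on $\beta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Plane}]
By \eqref{Sigma}, it suffices to show that $\nabla T$ is $SBV$ near each $\bar x\in\Omega\setminus\Sigma$. Adding the inequalities of Lemma~\ref{Decay} along finite increasing sequences of levels, we find
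\[
\sum_{t_0<t\le t_1}|D^cq^t|(J_t)\le|D^aq^{t_0}|(J_{t_0})+C(t_1-t_0)<\infty .
\]
Hence $q^t\in SBV(J_t)$ for all but countably many $t$.

Let $Q$ be an open rectangle around $(\bar t,\bar y)$ lying between the graphs of $\gamma_\pm$, and set $\vartheta=h(P,q)$. From $T(P(t,y))=t$ and $H(x,-\nabla T)=1$ we obtain, a.e.\ in $Q$,
\begin{equation}\label{relations}
\partial_yf=q,\qquad\partial_tf=-\vartheta,\qquad\nabla T\circ P=\frac{(q,-1)}{\vartheta},\qquad \vartheta\ge\frac1{2\mu}.
\end{equation}
By \eqref{slope} and (BV2), $q$ and $\vartheta$ belong to $BV(Q)$, and their restrictions to almost every line $t=\text{const}$ are $SBV$. By (BV3), $D^c_yq=D^c_y\vartheta=0$. Moreover $D_tq=-D_y\vartheta$, by \eqref{relations}. So $D^sq$ is concentrated on the union of the jump sets of $q$ and $\vartheta$, and $q\in SBV(Q)$ by (BV1). The conclusion follows from \eqref{relations} and (BV2).
\end{proof}

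\subsection{Part III: sharpness of the counterexample}
We end by locating the Cantor part in any dimension. The proof applies the disjointness argument of \cite{ADL,BDR,BT} to the graph of $\nabla T$ in phase space, where it only requires a Lipschitz Hamiltonian flow. Let $\cW$ be the open set of points $(x,p)$, $p\ne0$, near which $H$ is of class $C^{1,1}$.

\begin{Proposition}\label{Smooth}
Assume (F), (H) and (B), and let $\cS\subset\R^n$ be nonempty and closed. Then $|D^c\nabla T|$ vanishes on
\[
\Omega_{\cW}=\{x\in\Omega\setminus\Sigma\mid(x,-\nabla T(x))\in\cW\}.
\]
In particular, $\nabla T\in SBV_\loc(\Omega)$ if $H$ is locally $C^{1,1}$ on $\{(x,p)\mid p\neq 0,\ p/|p|\notin M\}$ for some closed subset $M$ of the unit sphere with $\cH^1(M)=0$.
\end{Proposition}
\begin{proof}
By inner regularity and Lemma~\ref{Minty}, it is enough to show that $\cH^n(\Gamma_A)=0$ for each compact set $A\subset\Omega_\cW$ with $|A|=0$ which is either contained in $\cR$ or disjoint from $\cR$. In the first case, \eqref{calm} shows that $A$ is a countable union of sets on which $\nabla T$ is Lipschitz, and the claim follows.

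Let $A\cap\cR=\emptyset$. The set $\Gamma_A\subset\cW$ is compact. For some $s_0>0$, the Hamiltonian flow $\Xi_s$ in $\cW$ is defined and bi-Lipschitz on $\Gamma_A$ for $0\le s\le s_0$, and optimal trajectories from $A$ stay in $\Omega$ up to time $s_0$. By Proposition~\ref{Dual} and uniqueness for the Hamiltonian system,
\[
\Xi_s(\Gamma_A)\subset\Gamma_{\cR}\qquad(0<s<s_0).
\]
These sets are pairwise disjoint. Indeed, if $\Xi_s(a)=\Xi_{s'}(a')$ with $a,a'\in\Gamma_A$ and $s<s'$, then $a=\Xi_{s'-s}(a')\in\Gamma_\cR$, which is excluded. If $\cH^n(\Gamma_A)>0$, then $\Gamma_\Omega$ contains uncountably many disjoint compact sets of positive $\cH^n$ measure. This contradicts its $\sigma$-finiteness.

For the last assertion, let $\nu=-\nabla T/|\nabla T|$. Since $H(x,-\nabla T)=1$, the function $|\nabla T|$ is locally bounded away from $0$ and $\infty$, and $-\nabla T=\nu/H(x,\nu)$. By (BV2), $\nu\in BV_\loc(\Omega)$ and locally $|D^c\nabla T|\le C|D^c\nu|$. At points outside $\Sigma$, the approximate limit of $\nu$ is its value. So, by (BV4), $|D^c\nabla T|$ vanishes on $\{x\in\Omega\setminus\Sigma\mid\nu(x)\in M\}$. This set, $\Omega_\cW$ and $\Sigma$ cover $\Omega$.
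\end{proof}

\begin{Rem}\rm
Proposition~\ref{Smooth} shows that Theorem~\ref{Counter} is sharp in two respects besides the dimension. The exponent $\alpha$ takes every value in $(0,1)$, but cannot equal $1$. Also, for $n=3$ the Hamiltonian of \eqref{Fex} is $C^2$ outside $\{p_1p_2=0\}$. Its singular directions thus lie on two great circles, which have finite length, and no example exists whose singular directions lie in a closed set of length zero.

We do not know whether a Cantor part can occur for $n\ge3$ if, in addition to (F), (H) and (B), $\nabla_pH$ is locally Lipschitz in $p\neq0$ while $H$ remains only semiconvex in $x$.
\end{Rem}

\end{document}
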